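# A Short Proof of Asymptotic Normality for Semiparametric Density Estimation with Irregularly Truncated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schafer (2006) proposed a local likelihood estimator for a bivariate density observed on a bounded, irregular region, and derived its strong consistency and asymptotic normality from general theory for concave M-estimators. We give a short, direct proof. As in the original theorem, the grid and bandwidths are fixed and the expected criterion is taken to have a unique maximizer. The proof rests on the fact that $e^z-1-z$ is the remainder in the expansion of both the criterion and its gradient. It uses no inverse function theorem, uniform convergence lemma or delta method, and it gives a finite-sample error bound. We also show that the unique maximizer exists exactly when a certain directed graph is strongly connected, and that the fitting algorithm has at most one limit (among bounded coefficients) when the kernel windows are connected.

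**Keywords:** Truncated data; local likelihood; M-estimator; asymptotic normality; self-concordance.

## 1 Introduction

How much theory is needed to justify the standard errors of a density estimate built from truncated data? The question arises for the estimator of Schafer (2006), which was designed for quasar surveys in which redshift and absolute magnitude are recorded only inside an irregular region; see also Schafer (2007). It joins local likelihood fits for the two variables (Loader 1996; Hjort and Jones 1996) with a parametric term for their dependence. The main result about it, Theorem 3 of Schafer (2006), says that for a fixed grid and fixed bandwidths the fitted coefficients converge almost surely to the maximizer of the expected criterion and are asymptotically normal.

That result was obtained by checking the conditions of two theorems of Haberman (1989). Other routes are available. Niemiro (1992) and Hjort and Pollard (1993) treat general convex criteria; the latter use one lemma to pass from pointwise to uniform convergence and another to compare minimizers. Kuchibhotla (2018) obtains deterministic expansions from the Banach fixed point theorem, by controlling the Hessian over a ball. The shortest earlier route that we know of is the one for exponential families (Berk 1972; van der Vaart 1998, Chapter 4). There the estimator is written as a function of a sample mean, the inverse function theorem shows that this function exists and is differentiable, and the delta method finishes the proof.

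Our argument also reduces the data to a sample mean, but it needs no inversion theorem. The error made in linearizing the score is at most a constant times the loss in the expected criterion. That loss is in turn small, because the estimate fits the sample at least as well as its target does. These two inequalities give consistency and normality together. The first is a case of an inequality that Bach (2014, Appendix B) proved for generalized self-concordant functions and applied to stochastic gradient descent. For the present criterion it follows in one line from $e^z\ge 1+z$.

Two preliminary results in Schafer (2006), Theorems 1 and 2, assert uniqueness of the algorithm's limit, and existence and uniqueness of the target. They are stated without conditions on the kernel windows or the density, and in that generality they are false. We prove them with the missing conditions supplied, keeping the original numbering. The main theorem needs only the unique maximizer that its original wording presupposes.

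Section 2 sets out the model and treats the algorithm. Section 3 determines when the target exists and then proves the main theorem; that proof depends only on Sections 2.1 and 2.2. Section 4 is a short discussion.

## 2 The Model

### 2.1 The Criterion

Let $\mathcal A$ be a bounded Borel subset of the plane. The observations $(X_j,Y_j)$ are independent, with a common density $h^*$ that vanishes outside $\mathcal A$. We do not assume that $h^*$ belongs to the model.

Fix finite grids $\mathcal U$ and $\mathcal V$ for the two variables, regarded as disjoint index sets. Each grid point has a nonnegative measurable kernel weight, $K_u(x)$ or $\widetilde K_v(y)$, which incorporates its bandwidth. The set on which a weight is positive is its *window*. The weights satisfy

$$\sum_u K_u(x)=\sum_v\widetilde K_v(y)=1. \tag{1}$$

The local models are the polynomials

$$a_u(x)=\sum_{r=0}^p a_{ur}(x-u)^r,\qquad b_v(y)=\sum_{r=0}^p b_{vr}(y-v)^r .$$

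The vector $\beta$ lists all their coefficients and a dependence parameter $\theta$. The estimator maximizes $\mathcal L_n^*(\beta)=n^{-1}\sum_{j=1}^n\ell_j(\beta)$, where

$$
\begin{aligned}
\ell_j(\beta)={}&\sum_uK_u(X_j)a_u(X_j)+\sum_v\widetilde K_v(Y_j)b_v(Y_j)+\theta X_jY_j\\
&-\int_{\mathcal A}e^{\theta xy}\Big[\sum_uK_u(x)e^{a_u(x)}\Big]\Big[\sum_v\widetilde K_v(y)e^{b_v(y)}\Big]dx\,dy-\Big(\sum_u a_{u0}\Big)^2 .
\end{aligned}\tag{2}
$$

This is equation (43) of Schafer (2006).

### 2.2 Expanding the Criterion

Let $\nu$ be the finite measure on $\mathcal U\times\mathcal V\times\mathcal A$ that has density $K_u(x)\widetilde K_v(y)$ on the copy of $\mathcal A$ indexed by $(u,v)$. Define vectors $w=w(u,v,x,y)$ and $c$ by

$$\beta^Tw=a_u(x)+b_v(y)+\theta xy,\qquad c^T\beta=\sum_u a_{u0}.$$

Since $\mathcal A$ is bounded, $|w|\le R$ for some constant $R$, where $|\cdot|$ is the Euclidean norm. This justifies every differentiation under an integral below. Put

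$$m_j=\sum_{u,v}K_u(X_j)\widetilde K_v(Y_j)\,w(u,v,X_j,Y_j).$$

By (1), $|m_j|\le R$, and (2) becomes

$$\ell_j(\beta)=\beta^Tm_j-\Phi(\beta),\qquad \Phi(\beta)=\int e^{\beta^Tw}\,d\nu+(c^T\beta)^2. \tag{3}$$

Write $\psi(z)=e^z-1-z$, which is positive except at $z=0$. The first-order remainder of $\Phi$ at $\beta$ is exactly

$$F_\beta(t)\equiv\Phi(\beta+t)-\Phi(\beta)-t^T\nabla\Phi(\beta)=\int\psi(t^Tw)\,e^{\beta^Tw}\,d\nu+(c^Tt)^2, \tag{4}$$

and the Hessian of $\Phi$ is

$$H_\beta=\int ww^Te^{\beta^Tw}\,d\nu+2cc^T. \tag{5}$$

Call a direction $t$ *null* if $c^Tt=0$ and $t^Tw=0$ $\nu$-almost everywhere. For every $\beta$, both $F_\beta(t)$ and $t^TH_\beta t$ are zero when $t$ is null and positive otherwise. In particular, $\Phi$ and $F_\beta$ are convex.

### 2.3 The Iterative Algorithm

The algorithm cycles through maximizations over the $a$-coefficients, the $b$-coefficients and $\theta$, subject to $c^T\beta=0$. In the independence model, $\theta$ and its step are omitted. Let $\mathbf e$ be the direction with $a_u\equiv1$, $b_v\equiv-1$ and $\theta=0$, so that $\mathbf e^Tw=0$ and $c^T\mathbf e\neq0$. In the first step the restriction may be imposed directly, or restored afterwards by moving along $\mathbf e$. Either way, each step maximizes $\mathcal L_n^*$ over $\beta+B_r$, where the $B_r$ are fixed subspaces whose sum is $\{t:c^Tt=0\}$.

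Schafer also fits a local model at every point of two bounded intervals $\mathcal U$ and $\mathcal V$, and in this subsection we allow that version too. Sums over $u$ and $v$ then become Lebesgue integrals, and $t^T\nabla\Phi$ is a directional derivative. We take the coefficients to be bounded measurable functions of $u$ or $v$, identified when equal almost everywhere, and convergence to mean bounded pointwise convergence. Equations (3) and (4) are unchanged.

Say that the windows are *connected* if any measurable sets $U\subset\mathcal U$ and $V\subset\mathcal V$ with $1_U(u)=1_V(v)$ $\nu$-almost everywhere are either both negligible or both of full measure. On a grid, this says that the graph joining $u$ to $v$ whenever $\int_{\mathcal A}K_u\widetilde K_v>0$ is connected.

A nonzero polynomial vanishes only on a set of area zero. Comparing coefficients therefore gives the following fact.

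> **(P)** If $a_u(x)+b_v(y)+\theta xy=0$ on a set of positive area, then $\theta=0$, and $a_u$ and $-b_v$ are the same constant.

**Theorem 1.** *In either version, the algorithm either fails to converge or converges to a global maximizer of $\mathcal L_n^*$. If the windows are connected, there is at most one such maximizer, so all convergent runs have the same limit.*

*Proof.* Let $\widehat\beta$ be the limit. After each step of type $r$, no move in $B_r$ improves the criterion. By dominated convergence the same is true at $\widehat\beta$, so the derivative of $\mathcal L_n^*$ at $\widehat\beta$ vanishes on each $B_r$. It also vanishes along $\mathbf e$, because $\mathbf e^Tw=0$ and $c^T\widehat\beta=0$. These directions span the parameter space, so (3) and (4) give

$$\mathcal L_n^*(\widehat\beta+t)=\mathcal L_n^*(\widehat\beta)-F_{\widehat\beta}(t)\qquad\text{for all }t.$$

Hence $\widehat\beta$ is a maximizer, and any other differs from it by a null direction $t=(a,b,\theta)$.

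By Fubini's theorem and (P), $\theta=0$, and $a_u$ and $-b_v$ are the same constant $\nu$-almost everywhere. Connectedness, applied to $U=\{u:a_u\text{ is not constant}\}$ and $V=\emptyset$, shows that almost every $a_u$ is constant. The same holds for $b_v$. Applied to $U=\{a_{u0}>s\}$ and $V=\{-b_{v0}>s\}$ for each real $s$, it shows that $t$ is a multiple of $\mathbf e$. Since $c^Tt=0$, we get $t=0$. □

**Remark 1.** Connectedness cannot be dropped. If $U$ and $V$ violate it, take $a_u=1_U(u)-s$, $b_v=s-1_V(v)$ and $\theta=0$, with $s$ chosen so that $c^Tt=0$. This is a nonzero null direction, and adding it to one convergent run produces another with a different limit.

## 3 Inference

From here on the grids are finite. Write $\mu=\mathrm E(m_j)=\int w\,h^*\,d\nu$ and $M(\beta)=\mathrm E(\ell_j(\beta))=\beta^T\mu-\Phi(\beta)$.

### 3.1 The Target of the Estimator

Form a directed graph on $\mathcal U\cup\mathcal V$ with arrows

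$$u\to v\ \text{ if }\int_{\mathcal A}K_u\widetilde K_v>0,\qquad v\to u\ \text{ if }\int_{\mathcal A}K_u\widetilde K_v\,h^*>0 .$$

Every arrow of the second kind is accompanied by its reverse. The graph is *strongly connected* if each vertex can be reached from every other by following arrows. Conditions of this type are known for nonparametric maximum likelihood under selection bias and truncation (Vardi 1985; Xiao and Hudgens 2019). The first half of the next proof is the standard argument by directions of recession.

**Theorem 2.** *The function $M$ has a unique maximizer if and only if the graph is strongly connected.*

*Proof.* Call $t$ *free* if $c^Tt=0$ and, $\nu$-almost everywhere, $t^Tw\le0$ with equality where $h^*>0$. If $t$ is free, then $t^T\mu=0$ and $M(\beta+t)\ge M(\beta)$ for every $\beta$. So a nonzero free direction rules out a unique maximizer.

If $t$ is not free, then $M(\alpha t)\to-\infty$ as $\alpha\to\infty$. Indeed, if $c^Tt\ne0$, or if $t^Tw>0$ on a set of positive measure, then $\Phi(\alpha t)$ grows at least quadratically. Otherwise $t^T\mu<0$, while $\Phi\ge0$. Thus, when only $0$ is free, the closed convex set $\{M\ge M(0)\}$ contains the origin but no ray from it, and so is compact. A maximizer then exists. It is unique because, by (4), two maximizers differ by a null direction, and null directions are free.

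It remains to identify the free directions. Suppose that the graph is strongly connected and that $t=(a,b,\theta)$ is free. Every vertex lies on an arrow of the second kind, so (P) shows that $\theta=0$ and that all the polynomials are constant. Label each $u$ with $a_u$ and each $v$ with $-b_v$. Freeness implies that the labels never decrease along an arrow. They are therefore all equal, and $c^Tt=0$ makes them zero.

If the graph is not strongly connected, some nonempty proper set of vertices has no arrow leaving it. Label its vertices $1$ and the others $0$, and subtract a common constant so that the labels on $\mathcal U$ sum to zero. Reading the labels as $a_u$ and $-b_v$, with $\theta=0$, gives a nonzero free direction. □

**Remark 2.** The condition holds if $\mathcal A$ is open and connected, $h^*>0$ almost everywhere on $\mathcal A$, the weights are continuous, and each weight is positive somewhere on $\mathcal A$. All arrows are then reversible. The open sets $\{K_u\widetilde K_v>0\}\cap\mathcal A$ cover $\mathcal A$, so a splitting of the graph would split $\mathcal A$ into two disjoint nonempty open sets.

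Some condition is needed, however. If the window of some $v$ meets $\mathcal A$ in positive area but has probability zero, then lowering $b_{v0}$ always increases $M$, and there is no maximizer.

### 3.2 The Distribution of the Estimator

We now prove the main result.

**Theorem 3.** *Suppose that $\mathrm E(\ell_j(\beta))$ has a unique maximizer $\beta_\lambda$. Let $-H$ be its Hessian there, and let $S=\mathrm E[\nabla\ell_j(\beta_\lambda)\nabla\ell_j(\beta_\lambda)^T]$. Then $H$ is positive definite. Almost surely, $\mathcal L_n^*$ has a unique maximizer $\widehat\beta_n$ for all large $n$, and $\widehat\beta_n\to\beta_\lambda$. Moreover,*

$$\sqrt n\,(\widehat\beta_n-\beta_\lambda)\xrightarrow{\mathcal D}\mathrm N\big(0,\;H^{-1}SH^{-1}\big).$$

*Proof.* Write $F=F_{\beta_\lambda}$ and $\delta_n=n^{-1}\sum_j(m_j-\mu)$. Since $\nabla\Phi(\beta_\lambda)=\mu$, equations (3) and (4) give $F(t)=M(\beta_\lambda)-M(\beta_\lambda+t)$ and

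$$\mathcal L_n^*(\beta_\lambda+t)-\mathcal L_n^*(\beta_\lambda)=t^T\delta_n-F(t). \tag{6}$$

By uniqueness, $F(t)>0$ for $t\neq0$, so only $0$ is null. Hence $\Phi$ is strictly convex, and the smallest eigenvalue $\kappa$ of $H=H_{\beta_\lambda}$ is positive.

Let $\epsilon=\min_{|t|=1}F(t)>0$. Convexity gives $F(t)\ge\epsilon|t|$ for $|t|\ge1$. Suppose that $|\delta_n|<\epsilon$. Then (6) is negative for $|t|\ge1$ and zero at $t=0$, so it has a unique maximizer $\hat t=\widehat\beta_n-\beta_\lambda$, and $|\hat t|<1$. At this point its gradient is zero and its value is nonnegative:

$$\nabla F(\hat t)=\delta_n,\qquad F(\hat t)\le|\delta_n|\,|\hat t|. \tag{7}$$

Now differentiate (4). Because $\psi'(z)=z+\psi(z)$ and $\psi\ge0$,

$$|\nabla F(t)-Ht|=\Big|\int w\,\psi(t^Tw)\,e^{\beta_\lambda^Tw}\,d\nu\Big|\le R\,F(t). \tag{8}$$

Together, (7) and (8) give $|\delta_n-H\hat t|\le R|\delta_n||\hat t|$. Since $|\hat t|<1$, this yields $\kappa|\hat t|\le|H\hat t|\le(1+R)|\delta_n|$. Substituting back,

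$$\big|\widehat\beta_n-\beta_\lambda-H^{-1}\delta_n\big|\le\frac{R(1+R)}{\kappa^2}\,|\delta_n|^2\qquad\text{whenever }|\delta_n|<\epsilon. \tag{9}$$

Finally, $\delta_n$ is the average of the vectors $m_j-\mu=\nabla\ell_j(\beta_\lambda)$, which are independent, identically distributed and bounded, with mean zero and covariance $S$. The strong law gives $\delta_n\to0$ almost surely, so (9) eventually applies and $\widehat\beta_n\to\beta_\lambda$. The central limit theorem gives $\sqrt n\,\delta_n\xrightarrow{\mathcal D}\mathrm N(0,S)$, so $\sqrt n\,|\delta_n|^2\to0$ in probability. Multiplying (9) by $\sqrt n$ completes the proof. □

**Remark 3.** When no maximizer exists, $\widehat\beta_n$ may be given any fixed value. It is measurable: for compact $B$, a maximizer lies in $B$ exactly when $n^{-1}\sum_jm_j$ lies in the compact set $\nabla\Phi(B)$.

**Remark 4.** The proof uses only the form (3), with $w$ and $m_j$ bounded. Theorem 3 therefore remains true when $\theta xy$ is replaced by any linear combination of finitely many bounded measurable functions of $(x,y)$.

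## 4 Discussion

The main theorem comes down to (7) and (8). The Hessian enters the error bound at a single point, and probability enters only through one sample mean. The bound (9) holds at every sample size, on the event stated there. With the law of the iterated logarithm, it shows that the linear approximation to $\widehat\beta_n$ has error $O(n^{-1}\log\log n)$ almost surely.

The ingredients have earlier sources. The reduction to a sample mean is classical for exponential families. Confining a maximizer to a ball by convexity is the device of Hjort and Pollard (1993, Lemma 2), used recently for Poisson regression by Lerasle and Roche (2026). Inequality (8) is of the form found by Bach (2014), and Kuchibhotla (2018) gives bounds resembling (9) for more general losses. The simplification here comes from combining (8) with (7), which does the work of the inversion and uniform approximation theorems in the earlier proofs.

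The argument depends on the exponential form of the criterion, so it does not replace the general theory of concave M-estimation. Like the original theorem, it concerns $\beta_\lambda$ at a fixed grid and fixed bandwidths, and it does not address the smoothing bias between the limiting fit and the true density.

## References

Bach, F. (2014), "Adaptivity of Averaged Stochastic Gradient Descent to Local Strong Convexity for Logistic Regression," *J. Mach. Learn. Res.*, 15, 595–627.

Berk, R. (1972), "Consistency and Asymptotic Normality of MLE's for Exponential Models," *Ann. Math. Stat.*, 43, 193–204.

Haberman, S. (1989), "Concavity and Estimation," *Ann. Stat.*, 17, 1631–1661.

Hjort, N. and Jones, M. (1996), "Locally Parametric Nonparametric Density Estimation," *Ann. Stat.*, 24, 1619–1647.

Hjort, N. and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," arXiv:1107.3806.

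Kuchibhotla, A. (2018), "Deterministic Inequalities for Smooth M-estimators," arXiv:1809.05172.

Lerasle, M. and Roche, A. (2026), "Finite Sample Behavior of the Maximum Likelihood Estimator in the Poisson Model under Gaussian Design," arXiv:2609.34757.

Loader, C. (1996), "Local Likelihood Density Estimation," *Ann. Stat.*, 24, 1602–1618.

Niemiro, W. (1992), "Asymptotics for M-Estimators Defined by Convex Minimization," *Ann. Stat.*, 20, 1514–1533.

Schafer, C. (2006), "Semiparametric Bivariate Density Estimation with Irregularly Truncated Data," manuscript, Department of Statistics, Carnegie Mellon University.

— (2007), "A Statistical Method for Estimating Luminosity Functions using Truncated Data," arXiv:astro-ph/0702401.

van der Vaart, A. (1998), *Asymptotic Statistics*, Cambridge: Cambridge University Press.

Vardi, Y. (1985), "Empirical Distributions in Selection Bias Models," *Ann. Stat.*, 13, 178–203.

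Xiao, J. and Hudgens, M. (2019), "On Nonparametric Maximum Likelihood Estimation with Double Truncation," *Biometrika*, 106, 989–996.
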